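\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\hv}{\hat\vartheta}
\newcommand{\bk}{{\bar\kappa}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the passage from a cusp to a jump\\ in misspecified change-point models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arrival time of a Poissonian signal is estimated by maximum likelihood, with a wrong value of the signal level. If the front of the signal is a jump, the estimator is known to be consistent, with error of order $1/n$. If it is a cusp of order $\kappa$, the estimator is inconsistent and its fluctuations are of order $n^{-1/(3-2\kappa)}$, which approaches $n^{-1/3}$ as the cusp approaches a jump. We describe how one behavior turns into the other. The order of the error is found uniformly in $\kappa$ and in the contamination, and all the limit laws arising when both vary with $n$ are determined, with convergence of moments. For a fixed contamination, the transition occurs at an explicit value of $\kappa\ln n$, and the critical law is the argmax of a Wiener process with a drift of type $-u\ln u$ on the half-line. The fluctuations are largest for $\kappa$ of order $(\ln n)^{-1/2}$, and the exact asymptotics of their maximum is obtained.
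\end{abstract}

\section{Introduction}

When the model used by a statistician is wrong, the maximum likelihood estimator (MLE) approaches the minimizer $\hv$ of the Kullback-Leibler divergence, which need not be the true value $\vartheta_0$ \cite{Hub67}. Change-point models are unusually tolerant in this respect. If the intensity of a Poisson process jumps at $\vartheta_0$, the pseudo MLE $\hv_n$ built on $n$ observations stays consistent for a whole range of errors in the size of the jump (see \cite{Kut09,Kut23}).

A continuous substitute for a jump is a front growing as $(t-\vartheta_0)_+^\kappa$ with $0<\kappa<1/2$. Such cusp-type singularities go back to Prakasa Rao \cite{PR68}. For Poisson processes they were treated by Dachian \cite{D03}, the error of the MLE being of order $n^{-1/(1+2\kappa)}$. Chernoyarov, Dachian and Kutoyants \cite{CDK22} studied this front with a misspecified signal level (see \cite{CDK18} for a related problem in Gaussian noise). Under this misspecification the two fronts compare as follows:
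\[
\text{jump:}\ \ \hv=\vartheta_0,\ \ \Ex(\hv_n-\hv)^2\sim c\,n^{-2};\qquad
\text{cusp:}\ \ \hv\ne\vartheta_0,\ \ \Ex(\hv_n-\hv)^2\sim c\,n^{-\frac{2}{3-2\kappa}}.
\]
As observed in \cite{CDK22}, the second exponent gets worse when $\kappa$ decreases, and it tends to $2/3$ instead of $2$. Yet for a given $n$, a sufficiently sharp cusp cannot be told from a jump. So we ask: \emph{how sharp must a cusp be to inherit the robustness of a jump, how is this robustness lost, and which cusp is really the worst?}

The closest works consider fronts of fixed shape and shrinking width. Song, Banerjee and Kosorok \cite{SBK16} fit a step function to a smooth regression curve which becomes steeper with $n$, and obtain either Chernoff's law or the argmin of a compound Poisson process. Amiri and Dachian \cite{AD21,AD26} treat a correctly specified Poisson model with a shrinking linear front. Cusps of vanishing order, without misspecification, are mentioned in \cite{AD21} as a possible direction.

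Here the order $\kappa$ and the error $h$ in the level may depend on $n$ in an arbitrary way. Theorem~\ref{T1} gives the order of the risk through one equation, and Theorem~\ref{T2} lists all the limit laws. The list contains the theorem of \cite{CDK22} and the classical laws for cusps and for jumps. Between them lie one-sided laws, which have no counterpart in \cite{SBK16,AD21}. Theorem~\ref{T3} locates the transition and the least favorable cusp.

\section{Uniform asymptotics of the pseudo MLE}

We observe independent Poisson processes $X_1,\dots,X_n$ on $[0,\tau]$. The \emph{theoretical} and the \emph{real} intensity functions are
\[
\lambda(\vartheta,t)=\lambda_0+S\,\psi(t-\vartheta),\qquad
\lambda_*(t)=\lambda_0+S_*\,\psi(t-\vartheta_0),\qquad
\psi(x)=\bigl(\min\{x_+,1\}\bigr)^\kappa,
\]
where $S,\lambda_0>0$, $S_*=S+h$, $\vartheta_0\in(\alpha,\beta)$ and $\vartheta\in\Theta=[\alpha-1,\beta+1]\subset[0,\tau-1]$. This is the model of \cite{CDK22}, with the duration of the front as the unit of time. The pseudo MLE (p-MLE) $\hv_n$ is any measurable maximizer over $\Theta$ of
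\[
L(\vartheta)=\exp\biggl\{\sum_{j=1}^n\int_0^\tau\ln\lambda(\vartheta,t)\,\dd X_j(t)-n\int_0^\tau\lambda(\vartheta,t)\,\dd t\biggr\},
\]
and $\hv$ is the minimizer of the Kullback-Leibler divergence
\[
J(\vartheta)=\int_0^\tau\Bigl[\lambda(\vartheta,t)-\lambda_*(t)-\lambda_*(t)\ln\frac{\lambda(\vartheta,t)}{\lambda_*(t)}\Bigr]\dd t .
\]
We shall use the notations
\begin{gather*}
F(y)=\ln\Bigl(1+\frac{Sy}{\lambda_0}\Bigr),\qquad \Phi(y)=\frac{F(y)}{y},\qquad \Phi(0)=\frac S{\lambda_0},\\
G_+(y)=\int_0^yF(t)\,\dd t,\qquad G_-(y)=-\int_0^ytF'(t)\,\dd t,\qquad A=-G_-(1)=1-\frac{\lambda_0}{S}F(1).
\end{gather*}
As in \cite{CDK22}, the contamination belongs to the set $\mathcal H=\{h:(S_*+\lambda_0)F(1)>S\}$, on which the p-MLE of a jump is consistent. Equivalently, $S_*F(1)>SA$.

We fix $\kappa_0<1/2$ and a compact set $\mathcal H_0\subset\mathcal H$, and always suppose that $0<\kappa\le\kappa_0$ and $h\in\mathcal H_0$. The positive constants $c,C,n_0$ do not depend on $n,\kappa,h$. The notation $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$, uniformly or along the sequence under consideration.

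Put $\sigma=-1$ if $h>0$ and $\sigma=+1$ otherwise. Let $z=z(h)\in[0,1)$ be the root of
\begin{equation}\label{z}
hA+S_*G_\sigma(z)=0 .
\end{equation}
It exists and is unique, because $G_\sigma$ is strictly monotone, $G_-(1)=-A$ and $G_+(1)=F(1)-A$. It vanishes only for $h=0$. Proposition~\ref{P1} below shows that $\hv=\vartheta_0+\sigma d$, where the \emph{bias} $d=d(\kappa,h)\ge0$ satisfies
\begin{equation}\label{d}
d^{2\kappa}\asymp|h|,\qquad d^{2\kappa}\le d_0<1,\qquad
d\sim z^{1/\kappa}\ \text{ as }\kappa\to0\text{ with }h\ne0\text{ fixed},
\end{equation}
for some constant $d_0$. Finally, let $\varphi_n=\varphi_n(\kappa,h)$ be the unique positive solution of
\begin{equation}\label{rate}
n\,\varphi_n^{1-2\kappa}\,g(\varphi_n)^2=1,\qquad\text{where}\quad g(r)=(d+r)^{2\kappa}-d^{2\kappa}.
\end{equation}

\begin{theorem}\label{T1}
Let $p>0$. Uniformly in $n\ge n_0$, $\kappa\in(0,\kappa_0]$ and $h\in\mathcal H_0$,
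\[
\Ex|\hv_n-\hv|^p\asymp\varphi_n^p,\qquad \Ex|\hv_n-\vartheta_0|^p\asymp(\varphi_n+d)^p .
\]
\end{theorem}

The limit laws are governed by the quantity
\[
R_n=n\,\kappa^2d^{1+2\kappa}.
\]
Let $\kappa$ and $h$ depend on $n$. Suppose that, as $n\to\infty$ (possibly along a subsequence), $\sigma$ is constant and
\begin{equation}\label{seq}
\begin{gathered}
\kappa\to\bk,\qquad h\to\bar h,\qquad \kappa\ln n\to\ell\in[0,\infty],\qquad R_n\to R\in[0,\infty],\\
R_n^{2\kappa}\to a\in[0,1]\quad\text{if }R=0 .
\end{gathered}
\end{equation}
Every sequence has a subsequence of this kind. In this setting $z$ stands for $z(\bar h)$, $\bar S=S+\bar h$ and $H=\bk+1/2$. Further, $W^H$ is a standard two-sided fractional Brownian motion, and $W=W^{1/2}$. We put
\[
\Gamma_\kappa^2=\int_\RR\bigl[(v-1)_+^\kappa-v_+^\kappa\bigr]^2\dd v,\qquad
B=2H\,\Gamma_\bk\,\bar S\times\begin{cases}(\lambda_0+\bar Sz)^{-1/2},&\sigma=+1,\\[2pt]
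\lambda_0^{-1/2}F'(z)/\Phi(z),&\sigma=-1,\end{cases}
\]
with the convention $v_+^0=\mathbf 1_{\{v>0\}}$, so that $\Gamma_0=1$.

\begin{theorem}\label{T2}
Under \eqref{seq} exactly one of the following cases occurs. In each of them, all polynomial moments converge as well.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $R=\infty$, then
\[
\frac{\sigma(\hv_n-\hv)}{b_n}\Longrightarrow\argmax_{u\in\RR}\Bigl\{W^H(u)-\frac{u^2}2\Bigr\},\qquad
b_n=\biggl(\frac{\Gamma_\kappa^2\,\Phi(\varphi_n^\kappa)^2\,\lambda_*(\hv)}{n\,J''(\hv)^2}\biggr)^{\frac1{3-2\kappa}}.
\]
\item If $0<R<\infty$, then
\[
\frac{\sigma(\hv_n-\vartheta_0)}{d}\Longrightarrow
\begin{cases}
\displaystyle\argmax_{u\ge0}\bigl\{W(u)-B\sqrt R\,(u\ln u-u)\bigr\},&\bk=0,\\[10pt]
\displaystyle\argmax_{u\in\RR}\Bigl\{W^H(u)-\frac{B\sqrt R}{2\bk}\Bigl(\frac{|u|^{2H}}{2H}-u\Bigr)\Bigr\},&\bk>0.
\end{cases}
\]
\item If $R=0$ and $a=1$, then $\bk=0$ and
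\[
\frac{R_n\ln^2R_n}{d}\;\sigma(\hv_n-\vartheta_0)\Longrightarrow\argmax_{u\ge0}\{W(u)-Bu\}.
\]
\item If $R=0$, $a<1$ and $\ell=\infty$, then $\bar h=0$ and
\[
\Bigl(\frac{nS^2\Gamma_\kappa^2}{\lambda_0}\Bigr)^{\frac1{1+2\kappa}}\sigma(\hv_n-\vartheta_0)\Longrightarrow
\argmax_{u\in\RR}\Bigl\{W^H(u)-\frac{|u|^{2H}-au}2\Bigr\}.
\]
\item If $R=0$, $a<1$ and $\ell<\infty$, then, with $w=e^{-\ell}$,
\[
n(\hv_n-\vartheta_0)\Longrightarrow\argmax_{u\in\RR}\{\mu u-\Pi(u)\},\qquad
\mu=\frac{1}{F(w)}\Bigl(Sw-\bar h\int_w^1tF'(t)\,\dd t\Bigr).
\]
Here $\Pi$ is the nondecreasing left-continuous counting function, with $\Pi(0)=0$, of a Poisson process of intensity $\lambda_-=\lambda_0$ on $\RR_-$ and $\lambda_+=\lambda_0+\bar Sw$ on $\RR_+$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Fix $h\in\mathcal H\setminus\{0\}$ and put $\ell_*=\ln(1/z)$.
\begin{enumerate}[label=\textup{(\roman*)}]
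\item Let $\kappa\to0$ and $\kappa\ln n\to\ell\in[0,\infty]$. Then we are in the case \textup{(e)} if $\ell<\ell_*$, and in the case \textup{(a)} if $\ell>\ell_*$. For every $\ell$, with $\nu=\min\{1,\ell_*/\ell\}$,
\[
\Ex(\hv_n-\hv)^2=n^{-\frac{2+4\nu}{3}+o(1)},\qquad \Ex(\hv_n-\vartheta_0)^2=n^{-2\nu+o(1)}.
\]
\item Let $\hat u_0=\argmax\{W(u)-u^2/2\}$, and take $B$ with $\bk=0$. Then
\[
\sup_{0<\kappa\le\kappa_0}\Ex(\hv_n-\hv)^2\sim
\Ex\hat u_0^2\;z^{16/9}\Bigl(\frac{S}{\lambda_0BzF(z)}\Bigr)^{4/3}
\Bigl(\frac{\ln n}{3\ell_*n}\Bigr)^{2/3}\exp\Bigl\{-\frac89\sqrt{3\ell_*\ln n}\Bigr\}.
\]
Any sequence of orders attaining this asymptotics satisfies $\kappa\sim\sqrt{3\ell_*/\ln n}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
We begin with some properties of $\varphi_n$. The function $g$ is increasing and concave, $g(0)=0$, $g(r)\le r^{2\kappa}$ and $g(1)\ge1-d_0$. Hence $g(r)\ge(1-d_0)r$ on $[0,1]$, and \eqref{rate} gives
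\begin{equation}\label{phi}
n^{-1}\le\varphi_n\le Cn^{-1/3},\qquad n\ge n_0 .
\end{equation}
Put $\rho_n=\varphi_n/d$, with $\rho_n=\infty$ if $d=0$. For $d>0$, the equation \eqref{rate} reads
\begin{equation}\label{rho}
4R_n\,\rho_n^{1-2\kappa}\Bigl[\frac{(1+\rho_n)^{2\kappa}-1}{2\kappa}\Bigr]^2=1 .
\end{equation}
The bracket is at least $\ln(1+\rho_n)$, and at most $\min\{\rho_n,(1+\rho_n)^{2\kappa}\ln(1+\rho_n)\}$. Therefore $\rho_n\to\infty$ when $R_n\to0$, and
\begin{equation}\label{rho2}
\rho_n\asymp R_n^{-\frac1{3-2\kappa}}\ \text{ if }R_n\ge1,\qquad
c\le\rho_n\le CR_n^{-\frac1{1-2\kappa}}\ \text{ if }R_n\le1 .
\end{equation}

In the cases (a)--(d), write the normalized estimator as $u_n=\sigma(\hv_n-t_n)/r_n$, with $t_n\in\{\hv,\vartheta_0\}$. Write its announced limit as $\argmax_{u\in I}\{W^H(u)-D(u)\}$, where $I=\RR$ or $I=[0,\infty)$. In the case (e), put $u_n=n(\hv_n-\vartheta_0)$. By the subsequence principle, we may suppose in addition to \eqref{seq} that $\varphi_n^\kappa$ and $\lambda_*(\hv)$ converge. The next three lemmas are proved in Section~3.

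\begin{lemma}\label{L1}
For any $p>0$ and $n\ge n_0$, we have $\Ex|\hv_n-\hv|^p\le C\varphi_n^p$.
\end{lemma}

\begin{lemma}\label{L2}
In the cases \textup{(a)--(d)} we have $r_n\asymp\varphi_n$ and, for some $\varepsilon_n>0$,
\[
\varepsilon_n\ln\frac{L(t_n+\sigma r_nu)}{L(t_n)}=U_n(u)-D_n(u).
\]
The processes $U_n$ converge weakly, for the locally uniform topology, to a continuous process $U$ distributed on $I$ as $W^H$. The functions $D_n$ are nonrandom and convex, vanish at $0$, and converge to $D$ locally uniformly on $I$. If $I=[0,\infty)$, then $D_n'(0)\to-\infty$.
\end{lemma}

\begin{lemma}\label{L3}
In the case \textup{(e)} we have $\varphi_n\asymp1/n$ and $\lambda_-<\mu<\lambda_+$. For each $M$, the observations can be coupled with $\Pi$ so that, uniformly in $|u|\le M$,
\[
\mu u-\Pi(u+\kappa)-o_\Pb(1)\le\frac1{F(w)}\ln\frac{L(\vartheta_0+u/n)}{L(\vartheta_0)}\le\mu u-\Pi(u)+o_\Pb(1).
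\]
\end{lemma}

By \eqref{rho2}, $d=O(\varphi_n)$ outside the case (a). So the lemmas show that in all five cases $u_n$ has bounded moments of every order, and only the limit law remains to be identified.

In the cases (a)--(d), take a weakly convergent subsequence of $(U_n,u_n)$ and realize it so that $U_n\to U$ and $u_n\to u_*$ almost surely. If $I=[0,\infty)$, put $D=+\infty$ outside $I$ and note that $D_n(u)\ge D_n'(0)u$. In all cases $\liminf D_n(u_n)\ge D(u_*)$. Passing to the limit in $U_n(u_n)-D_n(u_n)\ge U_n(u)-D_n(u)$, we see that $u_*$ maximizes $U-D$ on $I$. A continuous Gaussian process on $I$ whose increments have nonzero variances has almost surely at most one maximizer \cite[Lemma~2.6]{KP90}. This identifies the law of $u_*$.

In the case (e), the process $Y(u)=\mu u-\Pi(u)$ is upper semicontinuous and tends to $-\infty$ as $|u|\to\infty$. Its maximum is attained at a jump $\hat u$ of $\Pi$. This point is unique, because the distances between jumps have continuous laws. Thus $\sup_{|u-\hat u|\ge\epsilon}Y(u)<Y(\hat u)$ for all $\epsilon>0$. On the event $\{|u_n|\le M,\ |\hat u|\le M-1\}$, we compare the likelihoods at $u_n$ and $\hat u-\kappa$ by Lemma~\ref{L3} and get $Y(u_n)\ge Y(\hat u)-o_\Pb(1)$. As $M$ is arbitrary, $u_n\Longrightarrow\hat u$. This proves Theorem~\ref{T2}.

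The upper bounds of Theorem~\ref{T1} follow from Lemma~\ref{L1}. If a lower bound failed, the corresponding ratio would tend to zero along some sequence satisfying \eqref{seq}. But none of the limits in Theorem~\ref{T2} is constant. Indeed, in (e) a fixed point is almost surely not a jump of $\Pi$, and in the other cases the increments of $W^H$ are unbounded. This gives a contradiction for the first bound, and also for the second one outside the case (a). In the case (a) we have $\varphi_n=o(d)$, so $|\hv_n-\vartheta_0|/(\varphi_n+d)\to1$ in probability, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) If $\ell<\ell_*$, then $R_n^{2\kappa}\to e^{2\ell}z^2<1$ by \eqref{d}. So $R=0$, we are in the case (e), and both risks are of order $n^{-2}$. If $\ell\ge\ell_*$, then $d=n^{-\nu+o(1)}$, $\kappa=n^{o(1)}$ and $R_n=n^{1-\nu+o(1)}$. In particular, $R=\infty$ when $\ell>\ell_*$. By \eqref{rho2}, $\rho_n=n^{-(1-\nu)/3+o(1)}$, and we apply Theorem~\ref{T1} with $\varphi_n=\rho_nd$.

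(ii) By \eqref{d}, we have $c\le d^{2\kappa}\le d_0$ and $d\asymp z^{1/\kappa}$ uniformly in $\kappa\in(0,\kappa_0]$. Suppose first that $d\le n^{-1/2}$. Then $r=n^{-2/5}\ge d^{4/5}$ satisfies $g(r)\ge(d^{2\kappa})^{4/5}-d^{2\kappa}\ge c$. Hence $\varphi_n\le n^{-2/5}$ for large $n$, and such orders $\kappa$ are negligible.

If $d>n^{-1/2}$, then $n^{-\kappa}\le d_0$. So $\kappa\ge c/\ln n$, and $R_n\ge1$ for large $n$. By \eqref{rho2} and Theorem~\ref{T1}, the risk is of the order of
\[
\Psi_n(\kappa)=\Bigl(\frac{z^{2/\kappa}}{n\kappa^2}\Bigr)^{\frac2{3-2\kappa}} .
\]
Put $k=\kappa/(3-2\kappa)$, $x=k\sqrt{3\ln n/\ell_*}$ and $T=\frac49\sqrt{3\ell_*\ln n}$. Since $\frac1{3-2\kappa}=\frac{1+2k}3$ and $\frac1\kappa=\frac{1+2k}{3k}$, we have exactly
\begin{equation}\label{Psi}
\Psi_n(\kappa)=\kappa^{-\frac4{3-2\kappa}}\;z^{\frac{16}9(1+k)}\;n^{-2/3}\,e^{-T(x+1/x)} .
\end{equation}
The ratio of this expression to its value at $x=1$ is at most $Cx^{-4/3}e^{-T(x+1/x-2)}$. This tends to zero uniformly outside any neighborhood of $x=1$.

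It remains to consider sequences with $x\to1$, that is, $\kappa\sim\sqrt{3\ell_*/\ln n}$. They belong to the case (a), and $\varphi_n^\kappa\to0$ by \eqref{phi}. Proposition~\ref{P1}\,(ii) gives
\[
J''(\hv)\sim\kappa\,d^{-1}\,BzF(z)\sqrt{\lambda_*(\hv)} .
\]
Therefore
\[
\Ex(\hv_n-\hv)^2\sim b_n^2\,\Ex\hat u_0^2\sim\Ex\hat u_0^2\,\Bigl(\frac S{\lambda_0BzF(z)}\Bigr)^{4/3}\Psi_n(\kappa).
\]
We conclude by \eqref{Psi}, since $x+1/x\ge2$ with equality at $x=1$.
\end{proof}

\section{Proof of the lemmas}

We move the origin of time to $\vartheta_0$, so that $\vartheta_0=0$ and $[-1,1]\subset\Theta$. Extend the pooled observations to a Poisson process of intensity $n\lambda_*$ on $\RR$. Let $N$ be its left-continuous counting function, with $N(0)=0$, and let $\pi_n=N-\Ex N$. Put $f=F\circ\psi$, so that $\ln\lambda(\vartheta,t)=\ln\lambda_0+f(t-\vartheta)$. By Fubini's theorem, up to terms not depending on $\vartheta$,
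\begin{equation}\label{mix}
\ln L(\vartheta)=nS\vartheta-\int_0^1N(\vartheta+s)\,\dd f(s)=\xi_n(\vartheta)-nJ(\vartheta),
\end{equation}
where
\[
\xi_n(\vartheta)=-\int_0^1\pi_n(\vartheta+s)\,\dd f(s).
\]
Thus the log-likelihood of a cusp is a mixture of shifted criteria for a jump. This representation gives estimates which do not deteriorate as $\kappa\to0$.

We first study $J$. Let $q(x)=\sgn(x)|x|^{2\kappa}$.

\begin{proposition}\label{P1}
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $J$ is convex and continuously differentiable. It has a unique minimizer $\hv=\sigma d$, the relations \eqref{d} hold, and
\begin{equation}\label{low}
J(\hv+x)-J(\hv)\ge c\,|x|\,g(|x|),\qquad \hv+x\in\Theta .
\end{equation}
\item For $0<|\vartheta|<1$ we have $J''(\vartheta)=K(\vartheta)q'(\vartheta)$, with $0<K\le C$. For $0<x,x'\le d_1=(1+d_0)/2$,
\[
K(\pm x)\ge c,\qquad |K(\pm x)-K(\pm x')|\le C\,|\ln(x/x')| .
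\]
If $\kappa\to\bk$, $h\to\bar h$, $x\to0+$ and $x^\kappa\to y$, then $K(\pm x)\to K_\pm(y)$, where
\[
K_+(y)=H\Gamma_\bk^2\,\bar S\,\Phi(y),\qquad K_-(y)=H\Gamma_\bk^2\,\bar S\,F'(y).
\]
\item For $y\in[0,1]$ we have $\bigl|J'(\pm y^{1/\kappa})-hA-S_*G_\pm(y)\bigr|\le C\kappa^2$. In particular, $d^\kappa\to z(\bar h)$ if $\kappa\to0$ and $h\to\bar h$.
\end{enumerate}
\end{proposition}

\begin{proof}
From \eqref{mix} we obtain
\begin{equation}\label{J1}
J'(\vartheta)=\int_0^1\lambda_*(\vartheta+s)\,\dd f(s)-S=S_*\int_0^1\psi(\vartheta+s)\,\dd f(s)-SA .
\end{equation}
This function is continuous and nondecreasing, with $J'(-1)=-SA$, $J'(0)=hA$ and $J'(1)=S_*F(1)-SA\ge c$. By Tonelli's theorem it is absolutely continuous, with derivative $S_*\int\psi'(\vartheta+s)f'(s)\,\dd s$. For $\vartheta=\pm x$, $0<x<1$, substitute $s=x(v+e_\pm)$, where $e_+=0$ and $e_-=1$. We get $J''=Kq'$ with
\begin{equation}\label{K}
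K(\pm x)=\frac{S_*}2\int_0^{1/x-1}F'\bigl(x^\kappa(v+e_\pm)^\kappa\bigr)\,m(\dd v),\qquad
m(\dd v)=\kappa v^{\kappa-1}(1+v)^{\kappa-1}\dd v .
\end{equation}
The argument of $F'$ lies in $[0,1]$, where $F'\asymp1$. Moreover,
\begin{equation}\label{m}
\epsilon^\kappa/2\le m([0,\epsilon])\le\epsilon^\kappa\quad(0<\epsilon\le1),\qquad m([1,\infty))\le\frac{\kappa}{1-2\kappa}\,.
\end{equation}
Hence $0<K\le C$. So $J'$ has a unique zero $\hv=\sigma d\in(-1,1)$, and
\[
c\le|J'(\sigma)-J'(\hv)|\le C(1-d^{2\kappa}).
\]
This gives $d\le d^{2\kappa}\le d_0<1$. By \eqref{m}, $K(\pm x)\ge c$ for $x\le d_1$. Consequently $|h|A=|J'(0)-J'(\hv)|\asymp d^{2\kappa}$.

Let $x<x'\le d_1$. On their common domain, the two integrands in \eqref{K} differ by at most $C(1-(x/x')^\kappa)\le C\ln(x'/x)$. On the remaining interval the density of $m$ is at most $C/(1+v)$, so this interval has mass at most $C\ln(x'/x)$. This proves the second estimate of (ii).

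Squaring the identity $v_+^\kappa-(v-1)_+^\kappa=\int_0^1\kappa(v-s)_+^{\kappa-1}\dd s$ and integrating in $v$, we find
\[
\Gamma_\kappa^2=\kappa\,m(\RR_+)\int_0^1\!\!\int_0^1|s-s'|^{2\kappa-1}\dd s\,\dd s'=\frac{m(\RR_+)}{1+2\kappa}\,.
\]
If $\bk>0$, then $y=0$, and the limit of $K$ follows by dominated convergence. If $\bk=0$, the part $v>1$ of \eqref{K} vanishes in the limit. With $t=v^\kappa$, the remaining integral is
\[
\int_0^1F'\bigl(x^\kappa(t^{1/\kappa}+e_\pm)^\kappa\bigr)\,(1+t^{1/\kappa})^{\kappa-1}\,\dd t .
\]
It tends to $\int_0^1F'(yt)\,\dd t=\Phi(y)$ for the sign $+$, and to $F'(y)$ for the sign $-$. So (ii) is proved.

To get \eqref{low}, note that $|q(\hv+x)-q(\hv)|\ge g(|x|)$. When $\hv$ and $\hv+x$ lie on the same side of zero, this follows from concavity. Otherwise the left-hand side equals $d^{2\kappa}+(|x|-d)^{2\kappa}\ge|x|^{2\kappa}$. Hence $|J'(\hv+x)|\ge c\,g(|x|)$ if $|\hv+x|\le d_1$. On the rest of $\Theta$, monotonicity gives $|J'|\ge c\,(d_1^{2\kappa}-d^{2\kappa})\ge c\,(d_1-d_0)$, while $g(|x|)\le C$, so the same bound holds. It remains to integrate it, using $\int_0^rg\ge rg(r)/2$.

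For (iii), we may suppose $y>0$. Put $s=t^{1/\kappa}$ in \eqref{J1}, so that $\dd f(s)=F'(t)\,\dd t$. If $\psi(\pm y^{1/\kappa}+t^{1/\kappa})$ is replaced by $\max\{y,t\}$ (sign $+$) or by $t\mathbf 1_{\{t>y\}}$ (sign $-$), the result is exactly $hA+S_*G_\pm(y)$. With $\epsilon=e^{-|\ln(t/y)|/\kappa}$, the error of this replacement is at most $(1+\epsilon)^\kappa-1$ or $1-(1-\epsilon)^\kappa$, respectively. Both are bounded by $\kappa|\ln(1-\epsilon)|$, and
\[
\int_0^1\kappa\,|\ln(1-\epsilon)|\,\dd t\le\int_0^\infty\kappa\,|\ln(1-\epsilon)|\,\frac{\dd t}t=2\kappa^2\int_0^\infty|\ln(1-e^{-s})|\,\dd s=C\kappa^2 .
\]
This proves the estimate in (iii). Taking $y=d^\kappa$ in it and using \eqref{z}, we get $|G_\sigma(d^\kappa)-G_\sigma(z(h))|\le C\kappa^2$, which yields the convergence of $d^\kappa$. For fixed $h\ne0$ we have $G_\sigma'(z)\ne0$, so $d^\kappa=z+O(\kappa^2)$ and $d=z^{1/\kappa}(1+O(\kappa))$. This completes the proof of \eqref{d}.
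\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
Rosenthal's inequality (see \cite{Wood99}) states that, for $p\ge2$ and a nonrandom function $k$,
\[
\Bigl\|\int k\,\dd\pi_n\Bigr\|_p\le C\Bigl(n\int k^2\lambda_*\Bigr)^{1/2}+C\Bigl(n\int|k|^p\lambda_*\Bigr)^{1/p}.
\]
For $\eta>0$, write $\xi_n=\xi_n^{(1)}+\xi_n^{(2)}$ by splitting the integral defining $\xi_n$ into the parts $s\le\eta$ and $s>\eta$. Let $r\ge1/n$. The inequalities of Minkowski, Doob and Rosenthal give, for any $\vartheta$,
\[
\Bigl\|\sup_{|x|\le r}\bigl|\xi_n^{(1)}(\vartheta+x)-\xi_n^{(1)}(\vartheta)\bigr|\Bigr\|_p\le Cf(\eta)\sqrt{nr}\le C\eta^\kappa\sqrt{nr}.
\]
The process $\xi_n^{(2)}$ is absolutely continuous, with derivative $-\int k(t-\vartheta)\,\dd\pi_n(t)$, where $k=f'\mathbf 1_{(\eta,1)}$. We have $f'(s)\le C\kappa s^{\kappa-1}$ and $p(1-\kappa)-1\ge1-2\kappa_0$. Therefore
\begin{equation}\label{far}
\Bigl\|\sup_{|x|\le r}\bigl|\xi_n^{(2)}(\vartheta+x)-\xi_n^{(2)}(\vartheta)\bigr|\Bigr\|_p\le C\kappa\,r\,\eta^{\kappa-1}\bigl[(n\eta)^{1/2}+(n\eta)^{1/p}\bigr].
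\end{equation}
The choice $\eta=r$ yields
\begin{equation}\label{max}
\Bigl\|\sup_{|x|\le r}|\xi_n(\vartheta+x)-\xi_n(\vartheta)|\Bigr\|_p\le C\sqrt{nr^{1+2\kappa}},\qquad r\ge1/n .
\end{equation}

We finish by the usual peeling argument (see \cite{KP90}). Suppose that $2^j\varphi_n\le|\hv_n-\hv|\le2^{j+1}\varphi_n$ for some $j\ge0$. By \eqref{low} and \eqref{rate},
\[
\xi_n(\hv_n)-\xi_n(\hv)\ge c\,2^jn\varphi_ng(\varphi_n)=c\,2^j\sqrt{n\varphi_n^{1+2\kappa}} .
\]
By \eqref{phi} and \eqref{max}, the probability of this event is at most $C2^{-jp(1/2-\kappa_0)}$. Since $p$ is arbitrary, all the moments of $(\hv_n-\hv)/\varphi_n$ are uniformly bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
\emph{Step 1: the scales.} This step covers the case (e) too. Put $w=\lim\varphi_n^\kappa$; note that $w=0$ if $\bk>0$. By \eqref{rate},
\begin{equation}\label{inv}
\bigl(n\varphi_n^{1+2\kappa}\bigr)^{-1/2}=(1+1/\rho_n)^{2\kappa}-\rho_n^{-2\kappa}\le1 .
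\end{equation}
So $n\varphi_n\to\infty$ whenever $w=0$ or the quantity \eqref{inv} tends to zero.

In the case (a), $\rho_n\to0$, and \eqref{inv} is at most $2\kappa\rho_n^{1-2\kappa}\to0$. Also $g(\varphi_n)\sim q'(d)\varphi_n\asymp J''(\hv)\varphi_n$, whence $b_n\asymp\varphi_n$. In the case (b), $\rho_n\asymp1$, and \eqref{inv} tends to zero if $\bk=0$.

Let $R=0$, so that $\rho_n\to\infty$. We claim that $\rho_n^{-2\kappa}\to a$. For $\bk>0$ both sides vanish in the limit. For $\bk=0$, \eqref{rho} gives $\ln\rho_n\sim|\ln R_n|$ (and $\rho_n^{-2\kappa}=R_n^{2\kappa}=0$ if $d=0$). Consequently \eqref{inv} tends to $1-a$. If $a=1$, then $\bk=0$, and \eqref{rho} gives $4R_n\rho_n\ln^2R_n\to1$, that is, $r_n\sim4\varphi_n$. If $a<1$, then $\varphi_n\asymp n^{-1/(1+2\kappa)}$ and $w=e^{-\ell}$.

Thus in the cases (a)--(d) we have $r_n\asymp\varphi_n$, $r_n^\kappa\to w$ and $nr_n\to\infty$. Outside the case (a) we also have $d\to0$, and therefore $d^\kappa\to z$. For $\bk=0$ this is Proposition~\ref{P1}\,(iii), and for $\bk>0$ we have $\bar h=0=z$ by \eqref{d}. Hence $z=w$ in the case (b), and $z=\sqrt a\,w$ if $R=0$. In particular, $\bar h=0$ in the case (d).

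\smallskip
\emph{Step 2: the random part.} For $\pm v>0$, the intensity $\lambda_*(t_n+r_nv)$ tends to a constant $\lambda_\pm$. In the case (a), $\lambda_\pm=\lim\lambda_*(\hv)$, because $r_n=o(d)$. In the other cases $\lambda_-=\lambda_0$ and $\lambda_+=\lambda_0+\bar Sw$. So $\lambda_+=\lambda_-$ whenever $I=\RR$. We put
\begin{gather*}
V=\Gamma_\bk\Phi(w)\sqrt{\lambda_\sigma},\qquad \varepsilon_n^{-1}=V\sqrt{nr_n^{1+2\kappa}},\\
U_n(u)=\varepsilon_n\bigl[\xi_n(t_n+\sigma r_nu)-\xi_n(t_n)\bigr],\qquad
D_n(u)=n\varepsilon_n\bigl[J(t_n+\sigma r_nu)-J(t_n)\bigr].
\end{gather*}
Then
\[
VU_n(\sigma u)=\frac1{\sqrt{nr_n}}\int k_{n,u}(v)\,\dd\pi_n(t_n+r_nv),\qquad
k_{n,u}(v)=\frac{f(r_n(v-u))-f(r_nv)}{r_n^\kappa}\,.
\]
The kernels $k_{n,u}$ converge almost everywhere to $\Phi(w)[(v-u)_+^\bk-v_+^\bk]$. They are dominated by the square integrable function $C_u(1+|v|)^{\kappa_0-1}$. Let $k_n$ be a linear combination of these kernels, with limit $k$. The corresponding integral has characteristic exponent
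\[
\int nr_n\Bigl(e^{ik_n(v)/\sqrt{nr_n}}-1-\frac{ik_n(v)}{\sqrt{nr_n}}\Bigr)\lambda_*(t_n+r_nv)\,\dd v\longrightarrow-\frac12\int k(v)^2\lambda_{\sgn v}\,\dd v .
\]
Hence the finite-dimensional distributions of $U_n$ converge to those of $W^H$ if $\lambda_+=\lambda_-$. Otherwise $\bk=0$, and the limit is $W$ on $[0,\infty)$ and a multiple of $W$ on $(-\infty,0]$.

For tightness, cover $[-M,M]$ by $O(1/\epsilon)$ intervals of length $\epsilon<1$. For large $n$ we have $\epsilon r_n\ge1/n$. By \eqref{max} with $p=4$, the probability that $U_n$ oscillates by more than $\gamma$ on one of these intervals is then at most $C_M\,\epsilon\,\gamma^{-4}$. Since $U_n(0)=0$, this is sufficient.

\smallskip
\emph{Step 3: the drift.} Let $K_n(u)$ be the mean of $K$, with respect to $\dd q$, over the interval with endpoints $\hv$ and $t_n+\sigma r_nu$. For bounded $u$ and large $n$, we have $K_n(u)\asymp1$ and
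\begin{equation}\label{D}
VD_n'(u)=\sqrt{nr_n^{1+2\kappa}}\;K_n(u)\,\bigl[q(|t_n|/r_n+u)-q(d/r_n)\bigr].
\end{equation}
In each case below, $D_n'\to D'$ almost everywhere on $I$, with a locally integrable bound. This gives the locally uniform convergence of $D_n$. Note that $2K_\sigma(z)=BV$ when $z=w$.

(a) Since $r_n=o(d)$, Proposition~\ref{P1}\,(ii) gives $J''(\hv+r_nu)/J''(\hv)\to1$ locally uniformly. Hence $VD_n'(u)=(nb_n^{3-2\kappa})^{1/2}J''(\hv)\,u\,(1+o(1))\to Vu$.

(b) Here \eqref{D} becomes
\[
VD_n'(u)=2\sqrt{R_n}\,K_n(u)\,\frac{q(u)-1}{2\kappa}\,.
\]
For $u>0$ we have $K_n(u)\to K_\sigma(z)$. If $\bk>0$, the same holds for $u<0$, because $z=0$ and $K_+(0)=K_-(0)$. This gives the announced drift on $\RR$. If $\bk=0$, the last fraction tends to $\ln u$, and it is bounded in absolute value by $C_M|\ln u|$ on $(0,M]$. At $u=0$ it tends to $-\infty$.

(c) Here $\kappa|\ln R_n|\to0$ and $\ln(r_n/d)\sim|\ln R_n|$, so $(r_n/d)^\kappa\to1$. The formula \eqref{D} becomes
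\[
VD_n'(u)=\Bigl(\frac{r_n}d\Bigr)^{\kappa}K_n(u)\biggl[\frac{q(u)-1}{\kappa|\ln R_n|}+\frac{1-(d/r_n)^{2\kappa}}{\kappa|\ln R_n|}\biggr].
\]
The second fraction tends to $2$. The first one is $O(|\ln u|/|\ln R_n|)$ on $(0,M]$, and it tends to $-\infty$ at $u=0$. For fixed $u>0$, we have $x^\kappa\to z$ uniformly in $x$ between $d$ and $r_nu$. So $K_n(u)\to K_\sigma(z)$ and $D_n'(u)\to B$.

(d) Here $w=0$, $\bar S=S$ and $V^2=\Gamma_\bk^2S^2/\lambda_0$. Thus $K_n(u)\to HV^2$, $nr_n^{1+2\kappa}\to V^{-2}$ and $q(d/r_n)\to a$. It follows that $D_n'(u)\to H(\sgn(u)|u|^{2\bk}-a)$, boundedly on compact sets. This limit is $D'(u)$, since $a=0$ unless $H=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We have $\bk=0$ and $n^{-\kappa}\to w>0$. By Step~1 above, $\varphi_n\asymp1/n$ and $z=\sqrt a\,w<w$. Proposition~\ref{P1}\,(iii) shows that, locally uniformly,
\[
n\bigl[J(u/n)-J(0)\bigr]\to j_{\sgn u}\,u,\qquad j_\pm=\bar hA+\bar SG_\pm(w).
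\]
As $w>z$, we have $j_-<0<j_+$. The identities $G_+(w)-G_-(w)=wF(w)$ and $\lambda_0F(w)-SG_-(w)=Sw$ give
\begin{equation}\label{mu}
F(w)\lambda_\pm-j_\pm=F(w)\mu
\end{equation}
for both signs. In particular, $\lambda_-<\mu<\lambda_+$.

Now split $\xi_n$ at $\eta=\kappa/n$. By \eqref{far} with $p=2$ and $r=M/n$, the increments of $\xi_n^{(2)}$ on $[-M/n,M/n]$ are uniformly $O_\Pb(\sqrt\kappa)$. The other part is
\[
\xi_n^{(1)}(u/n)=-f(\kappa/n)\int\pi_n\Bigl(\frac{u+s}n\Bigr)Q_n(\dd s),
\]
where $Q_n$ is a probability measure on $[0,\kappa]$ and $f(\kappa/n)=F(\kappa^\kappa n^{-\kappa})\to F(w)$.

The Poisson process $\Pi_n(u)=N(u/n)$ has intensity $\lambda_*(u/n)$, which converges boundedly to $\lambda_{\sgn u}$. It can therefore be coupled with $\Pi$ so that they coincide on $[-M,M+1]$ with probability tending to one. Moreover, $\Ex\Pi_n(u)\to\lambda_{\sgn u}u$ locally uniformly, and $\Pb(\Pi_n(\kappa)\ne0)\to0$. Combining these facts with \eqref{mix} and \eqref{mu}, we obtain
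\[
\frac1{F(w)}\ln\frac{L(u/n)}{L(0)}=\mu u-\int\Pi(u+s)\,Q_n(\dd s)+o_\Pb(1)
\]
uniformly in $|u|\le M$. The integral lies between $\Pi(u)$ and $\Pi(u+\kappa)$.
\end{proof}

\section{Discussion}

The proof of Lemma~\ref{L3} explains the threshold. At the resolution $1/n$, the front looks like a jump of relative height $w=n^{-\kappa}$. The rest of the front contributes no noise at this resolution, but its misspecification tilts the likelihood. The jump holds the estimator near $\vartheta_0$ as long as $w>z$. Additional observations lower the apparent jump, and finally the tilt prevails.

For a fixed $h\ne0$ and a small $\kappa$, the p-MLE thus passes through the regimes (e), (c), (b) and (a) as $n$ grows. The parabolic drift found in \cite{CDK22} requires $R_n\gg1$, that is,
\[
n\gg\kappa^{-2}z^{-2-1/\kappa}.
\]
For example, if $S=\lambda_0=1$ and $h=0.1$, then $z\approx0.255$, and for $\kappa=0.1$ the right-hand side is of order $10^9$. On the boundary $\kappa=\ell_*/\ln n$ we have $d\sim1/n$ and $R_n\sim\kappa^2z^2$. This is the case (c): the limit error is one-sided, and its order is
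\[
\frac1n\Bigl(\frac{\ln n}{\ln\ln n}\Bigr)^2 .
\]

By Theorem~\ref{T3}\,(i), every exponent between $2/3$ and $2$ occurs for the mean square fluctuation. By the part (ii), the order $n^{-2/3}$ itself is never reached: even for the least favorable cusp, the fluctuation is smaller by a factor exceeding every power of $\ln n$.

The theorems also describe small contaminations of a fixed cusp. By \eqref{d} and Theorem~\ref{T1}, the p-MLE estimates $\vartheta_0$ at the rate of the correctly specified model if and only if $h=O(n^{-2\kappa/(1+2\kappa)})$. It keeps the same limit law if $h=o(n^{-2\kappa/(1+2\kappa)})$. The second family in (b) then connects the law of \cite{D03} with that of \cite{CDK22}.

Our estimates use that $\kappa$ stays away from $1/2$, and that the theoretical and the real fronts have the same order. Removing these assumptions, and treating Bayesian estimators, would require further work.

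\begin{thebibliography}{99}
\bibitem{AD21} A. Amiri, S. Dachian, On smooth change-point location estimation for Poisson processes, \emph{Stat. Inference Stoch. Process.} 24 (2021); arXiv:2009.13968.
\bibitem{AD26} A. Amiri, S. Dachian, Extension of likelihood ratio analysis method to Skorokhod $M_1$ topology (with application to Poissonian smooth change-point model), arXiv:2609.15585.
\bibitem{CDK18} O.V. Chernoyarov, S. Dachian, Yu.A. Kutoyants, On parameter estimation for cusp-type signals, \emph{Ann. Inst. Statist. Math.} 70 (2018), 39--62.
\bibitem{CDK22} O.V. Chernoyarov, S. Dachian, Yu.A. Kutoyants, On misspecification in cusp-type change-point models, arXiv:2211.10200.
\bibitem{D03} S. Dachian, Estimation of cusp location by Poisson observations, \emph{Stat. Inference Stoch. Process.} 6 (2003), 1--14.
\bibitem{Hub67} P.J. Huber, The behavior of maximum likelihood estimates under nonstandard conditions, \emph{Proc. Fifth Berkeley Symp.}, vol.~1 (1967), 221--233.
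\bibitem{KP90} J. Kim, D. Pollard, Cube root asymptotics, \emph{Ann. Statist.} 18 (1990), 191--219.
\bibitem{Kut09} Yu.A. Kutoyants, On properties of estimators in non regular situations for Poisson processes, arXiv:0903.4613.
\bibitem{Kut23} Yu.A. Kutoyants, \emph{Introduction to the Statistics of Poisson Processes and Applications}, Springer, 2023.
\bibitem{PR68} B.L.S. Prakasa Rao, Estimation of the location of the cusp of a continuous density, \emph{Ann. Math. Statist.} 39 (1968), 76--87.
\bibitem{SBK16} R. Song, M. Banerjee, M.R. Kosorok, Asymptotics for change-point models under varying degrees of mis-specification, \emph{Ann. Statist.} 44 (2016), 153--182.
\bibitem{Wood99} A.T.A. Wood, Rosenthal's inequality for point process martingales, \emph{Stochastic Process. Appl.} 81 (1999), 231--246.
\end{thebibliography}
\end{document}
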